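# A Short Convergence Proof for Stochastic Approximation with Chaos Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crépey, Fort, Gobet and Stazhynski proved that their USA algorithm, a stochastic approximation scheme in growing dimension, is stable and converges almost surely and in $L^p$ for $p<2$. We give a short, self-contained proof of this theorem. Stability comes from a three-term expansion and one explicit supermartingale. The limit is then obtained as the zero of a limiting distance function, by one argument that covers all three kinds of projection set and extracts no subsequence. A few more lines give the endpoint $p=2$. We also show that two conditions, used in the original proof but absent from its list of assumptions, cannot be removed.

KEYWORDS: stochastic approximation, chaos expansion, Hilbert space, supermartingale, almost sure convergence.

MSC 2020: 62L20, 60G42, 60F15.

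## 1 Introduction

Stochastic approximation (SA), introduced in [RM51], finds a zero of a function from noisy evaluations of it. When the model depends on an uncertain parameter $\theta$ with law $\pi$, so does the zero. The unknown is then a function $\phi$ satisfying

$$\int_{\mathcal V}H(\phi(\theta),v,\theta)\,\mu(\theta,\mathrm dv)=0\qquad\text{for }\pi\text{-a.e. }\theta. \tag{1.1}$$

The USA algorithm (Uncertainty for Stochastic Approximation) of Crépey, Fort, Gobet and Stazhynski [CFGS17] solves (1.1) by updating a growing number of coefficients of $\phi$ in an orthonormal basis. Their Theorem 1 states that it converges in norm, even when (1.1) has several solutions. Our aim is a simpler proof of that theorem.

### 1.1 Literature Background

**The Original Proof.** In [CFGS17, Section 4], each update is split into a truncated drift and a noise, and an untruncated drift is added as an auxiliary sequence. The squared error is expanded in coordinates into seven terms, and the Robbins–Siegmund lemma [RS71] is applied twice. Convergence is then proved by two separate arguments, depending on the projection set. Each extracts two nested random subsequences.

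We know of no proof of the theorem other than that of its authors. Our numbering and comparisons refer to their 2017 text; we have not compared with the revised journal version. McMeel and Parpas [MP26] obtain rates for related schemes, under strong convexity and smoothness assumptions that are not made here.

**Supermartingale Methods.** Like the original proof, ours uses the squared distance to a solution as a Lyapunov function, and its tools are classical. Rescaling by an infinite product to obtain a supermartingale is the device of Gladyshev [Gla65] and of [RS71]. Positivity of the drift on shells around the solution is also the condition used in [Gla65]. Our variance bound is that of [CFGS17], written as a second-moment bound as in [MP26, Corollary 3.5].

**Multiple Solutions.** The use of a countable dense set of solutions appears in Combettes and Pesquet [CP15, Proposition 2.3] and in [CFGS17]. Pischke and Powell [PP26] unify many growth conditions through moduli of regularity, and obtain rates using measurable selections. We invoke none of these results.

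### 1.2 Contributions and Outline of the Paper

The proof is simplified in three places.

- We keep the update whole and move the truncation onto the solution, by self-adjointness. This removes the noise sequence, the auxiliary drift and the coordinate expansion.
- All errors enter one deterministic factor $1+\varepsilon_k$. A single supermartingale then gives the almost sure stability and the moment bound together, without the Robbins–Siegmund lemma.
- We define the candidate limit directly, as a minimizer of $\psi\mapsto\lim_k\|\phi^k-\psi\|$ over the solutions, and show that the minimum is zero. This replaces both convergence arguments and all their subsequences.

Section 2 describes the algorithm and Section 3 states the theorem. Section 4 contains the entire proof. The rest is not needed for it: Section 5 adds the case $p=2$, and the appendices justify Remarks 2.1 and 3.1.

## 2 Problem Formulation and Algorithm

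Let $\pi$ be a probability on $\Theta\subset\mathbb R^d$, let $\mu$ be a transition kernel from $\Theta$ to a metric space $\mathcal V$, and let $H:\mathbb R^q\times\mathcal V\times\Theta\to\mathbb R^q$ be measurable. We work in $L^\pi_{2,q}:=L^2(\pi;\mathbb R^q)$, with scalar product $\langle f,g\rangle=\int f\cdot g\,\mathrm d\pi$ and norm $\|\cdot\|$. Set

$$h(z,\theta):=\int H(z,v,\theta)\,\mu(\theta,\mathrm dv),\qquad \mathbf h(\phi):=h(\phi(\cdot),\cdot),$$

$$\sigma(\phi)^2:=\iint|H(\phi(\theta),v,\theta)|^2\,\mu(\theta,\mathrm dv)\,\pi(\mathrm d\theta).$$

The solution set of (1.1) is $\mathcal T^\star:=\{\phi\in L^\pi_{2,q}:\mathbf h(\phi)=0\}$.

Fix an orthonormal basis $\{B_i,\ i\in\mathbb N\}$ of $L^2(\pi;\mathbb R)$. We identify a function $\phi$ isometrically with its sequence of coefficients $\phi_i:=\int\phi B_i\,\mathrm d\pi\in\mathbb R^q$.

The algorithm has the following deterministic inputs: step sizes $\gamma_k>0$, batch sizes $M_k\ge1$, nondecreasing truncation levels $m_k$, a closed convex set $\mathcal A\supset\mathcal T^\star$, and a starting point $\phi^0=\sum_{i\le m_0}\phi^0_iB_i$. Write $P_k\phi:=\sum_{i\le m_k}\phi_iB_i$, and let $\Pi_{\mathcal A}$ be the metric projection onto $\mathcal A$. Given i.i.d. pairs $(\theta^s_k,V^s_k)$ with law $\pi(\mathrm d\theta)\mu(\theta,\mathrm dv)$, the USA iteration is, for $k\ge1$,

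$$G_k:=\frac1{M_k}\sum_{s=1}^{M_k}H\big(\phi^{k-1}(\theta_k^s),V_k^s,\theta_k^s\big)\sum_{i\le m_k}B_i(\theta_k^s)\,B_i,\qquad
\phi^k:=\Pi_{\mathcal A}\big(\phi^{k-1}-\gamma_kG_k\big). \tag{2.1}$$

As in [CFGS17], the $k$-th iterate has no coefficients beyond level $m_k$:

$$P_k\phi^k=\phi^k. \tag{2.2}$$

**Remark 2.1.** *Property (2.2) is treated as part of the algorithm in [CFGS17]; see the opening of its Section 4. It is automatic for every projection written out there (the identity, projection onto a centered ball, and the blockwise rescaling of its Example 2), since these leave zero coefficients at zero. For a general $\mathcal A$ it is a condition, without which convergence can fail (Appendix B).*

## 3 The Convergence Theorem

### 3.1 Assumptions

Define $q_m:=\sup_{\psi\in\mathcal T^\star}\sum_{i>m}|\psi_i|^2$ and $Q_m:=\sup_{\theta\in\Theta}\sum_{i\le m}B_i(\theta)^2$.

**H1.** *$\mathcal T^\star$ is non-empty and compact.*

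**H2.** *The steps are square summable and, for some $\kappa>0$,*

$$\sum_k\gamma_k=\infty,\quad\sum_k\gamma_k^{1+\kappa}<\infty,\quad\sum_k\gamma_k^2\frac{Q_{m_k}}{M_k}<\infty,\quad\sum_k\gamma_k^{1-\kappa}q_{m_k}<\infty. \tag{3.1}$$

**Remark 3.1.** *Only (3.1) is printed in [CFGS17]. It implies $\sum_k\gamma_k^2<\infty$ when $\kappa\le1$, which is the range with which the assumption is quoted in [MP26, Section 4.2]. It also does so when $M_k$ is bounded. The original proof uses $\sum_k\gamma_k^2<\infty$ when it applies the Robbins–Siegmund lemma to its inequality (4.11). We state this condition explicitly because, under (3.1) alone, the theorem is false in each of the three cases below (Appendix A).*

**H3.** *For each $z$, the function $H(z,\cdot,\cdot)$ is integrable for $\pi(\mathrm d\theta)\mu(\theta,\mathrm dv)$, and $h(z,\theta)$ is defined for every $\theta$. The map $\mathbf h$ sends $L^\pi_{2,q}$ continuously into itself.*

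**H4.** *For $\pi$-a.e. $\theta$: if $h(z^\star,\theta)=0$ and $h(z,\theta)\ne0$, then $(z-z^\star)\cdot h(z,\theta)>0$.*

**H5.** *a) For some constant $C_H$ and all $(z,\theta)$, $\int|H(z,v,\theta)|^2\mu(\theta,\mathrm dv)\le C_H(1+|z|^2)$.*

*b) The function $\sigma$ is bounded on bounded subsets of $L^\pi_{2,q}$.*

**H6.** *For each $R>0$ there is $c_R>0$ such that, whenever $\psi\in\mathcal T^\star$ and $\|\phi-\psi\|\le R$,*

$$\langle\phi-\psi,\mathbf h(\phi)\rangle\ge c_R\operatorname{dist}(\phi,\mathcal T^\star)^2.$$

### 3.2 Projection Set

The closed convex set $\mathcal A\supset\mathcal T^\star$ is of one of three kinds.

**Case 1.** *$\mathcal A$ is the whole space.*

**Case 2.** *$\mathcal A$ is a closed ball.*

**Case 3.** *$\mathcal A$ meets every closed ball in a compact set.*

### 3.3 Main Result

**Theorem 1** ([CFGS17, Theorem 1]). *Let $\phi^k$ be the USA iterates (2.1)–(2.2). Suppose that H1–H4 hold, together with H5-a if $\mathcal A$ is unbounded and H5-b if $\mathcal A$ is bounded.*

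**Stability.** *For every $\psi\in\mathcal T^\star$, the sequence $\|\phi^k-\psi\|$ has a finite limit a.s., and $\sup_k\mathbb E\|\phi^k-\psi\|^2<\infty$.*

**Convergence.** *In Cases 1 and 2 suppose also H6; in Case 3 suppose nothing more. Then there is a $\mathcal T^\star$-valued random variable $\phi^\infty$ such that*

$$\|\phi^k-\phi^\infty\|\to0\ \text{ a.s.},\qquad\mathbb E\|\phi^k-\phi^\infty\|^p\to0\ \text{ for every }p\in(0,2).$$

## 4 Proof of Theorem 1

We use two textbook facts [Wil91]. A nonnegative supermartingale has a finite limit a.s. A sequence of random variables that tends to $0$ a.s. and is bounded in $L^2$ tends to $0$ in $L^p$ for $p<2$.

Let $\mathbb E_k$ denote conditional expectation given the first $k$ batches. For $\psi\in\mathcal T^\star$, put

$$L_\psi(\phi):=\langle\phi-\psi,\mathbf h(\phi)\rangle .$$

By H3, $L_\psi$ is continuous. By H4, its integrand is positive at almost every $\theta$ where $\mathbf h(\phi)(\theta)\ne0$, and it vanishes where $\mathbf h(\phi)(\theta)=0$. Hence $L_\psi\ge0$, and $L_\psi>0$ outside $\mathcal T^\star$.

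### 4.1 Stability

Fix $\psi\in\mathcal T^\star$ and set $W_k:=1+\|\phi^k-\psi\|^2$. There is a deterministic constant $C$ such that $\sigma(\phi^k)^2\le C^2W_k$ for all $k$. This follows by integrating H5-a or, if $\mathcal A$ is bounded, by applying H5-b to $\mathcal A\cup\{\phi^0\}$.

Write $\phi=\phi^{k-1}$. Given the past, $G_k$ is an average of $M_k$ i.i.d. terms. By orthonormality, each has mean $P_k\mathbf h(\phi)$ and mean squared norm at most $Q_{m_k}\sigma(\phi)^2$. Jensen's inequality gives $\|\mathbf h(\phi)\|\le\sigma(\phi)$, so

$$\mathbb E_{k-1}\|G_k\|^2\le\Big(1+\frac{Q_{m_k}}{M_k}\Big)\sigma(\phi)^2. \tag{4.1}$$

Since $P_k$ is self-adjoint and $P_k\phi=\phi$,

$$\mathbb E_{k-1}\langle\phi-\psi,G_k\rangle=\langle\phi-P_k\psi,\mathbf h(\phi)\rangle\ge L_\psi(\phi)-\sqrt{q_{m_k}}\,\sigma(\phi). \tag{4.2}$$

The map $\Pi_{\mathcal A}$ is 1-Lipschitz and fixes $\psi$, hence

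$$W_k\le W_{k-1}-2\gamma_k\langle\phi-\psi,G_k\rangle+\gamma_k^2\|G_k\|^2 .$$

Inserting (4.1) and (4.2), and using $\sqrt{W_{k-1}}\le W_{k-1}$, we get

$$\mathbb E_{k-1}W_k\le(1+\varepsilon_k)W_{k-1}-2\gamma_kL_\psi(\phi^{k-1}),\qquad
\varepsilon_k:=2C\gamma_k\sqrt{q_{m_k}}+C^2\gamma_k^2\Big(1+\frac{Q_{m_k}}{M_k}\Big). \tag{4.3}$$

Because $2\gamma_k\sqrt{q_{m_k}}\le\gamma_k^{1+\kappa}+\gamma_k^{1-\kappa}q_{m_k}$, H2 gives $\sum_k\varepsilon_k<\infty$. Thus $\rho_k:=\prod_{j>k}(1+\varepsilon_j)$ is finite and decreases to $1$. By (4.3) and $\rho_k\ge1$,

$$X_k:=\rho_kW_k+2\sum_{j=1}^k\gamma_jL_\psi(\phi^{j-1})$$

is a nonnegative supermartingale. Therefore $\mathbb EW_k\le X_0$, and $X_k$ has a finite limit a.s. The sum in $X_k$ is nondecreasing and at most $X_k$, so it converges too. Consequently,

$$\lim_k\|\phi^k-\psi\|\ \text{ exists and is finite, and }\ \sum_k\gamma_kL_\psi(\phi^{k-1})<\infty,\qquad\text{a.s.} \tag{4.4}$$

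This proves stability.

### 4.2 Almost Sure Convergence

Let $D$ be a countable dense subset of $\mathcal T^\star$. Almost surely, (4.4) holds for all $\psi\in D$. Fix such an outcome.

The functions $f_k(\psi):=\|\phi^k-\psi\|$ are 1-Lipschitz on the compact set $\mathcal T^\star$ and converge on $D$. Hence they converge uniformly on $\mathcal T^\star$ to a continuous function $f$. (For a finite $\eta$-net $F\subset D$, one has $\sup|f_k-f_l|\le2\eta+\max_F|f_k-f_l|$.) Let $\phi^\infty\in\mathcal T^\star$ minimize $f$, and set $\delta:=f(\phi^\infty)$. Then

$$\|\phi^k-\phi^\infty\|\to\delta\qquad\text{and}\qquad\operatorname{dist}(\phi^k,\mathcal T^\star)=\min f_k\to\delta .$$

Suppose that $\delta>0$. Then $\phi^k$ eventually stays in the closed bounded set

$$K:=\{\phi\in\mathcal A:\ \delta/2\le\operatorname{dist}(\phi,\mathcal T^\star)\le2\delta\}.$$

Take any $\psi\in D$. We have $\inf_KL_\psi>0$: this is immediate under H6, and in Case 3 it holds because $L_\psi$ is continuous and positive on the compact set $K$. Since $\sum_k\gamma_k=\infty$, this contradicts (4.4).

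Hence $\delta=0$, that is, $\phi^k\to\phi^\infty$. On the exceptional null event, let $\phi^\infty$ be a fixed element of $\mathcal T^\star$. As a limit of random variables, $\phi^\infty$ is measurable.

### 4.3 $L^p$-Convergence

For any $\psi\in\mathcal T^\star$, we have $\|\phi^k-\phi^\infty\|\le\|\phi^k-\psi\|+\operatorname{diam}\mathcal T^\star$. The left-hand side is thus bounded in $L^2$. It tends to $0$ a.s., hence in $L^p$ for $p<2$. The proof of Theorem 1 is complete. □

## 5 Mean-Square Convergence

The same estimates reach the endpoint that Theorem 1 leaves out.

**Proposition 2.** *Under the assumptions of the stability part of Theorem 1, $\mathbb E\sup_k\|\phi^k\|^2<\infty$. Under those of the convergence part, $\mathbb E\|\phi^k-\phi^\infty\|^2\to0$.*

*Proof.* Let $Y_k:=\sqrt{\rho_kW_k}$. By (4.3) and Jensen's inequality, $\mathbb E_{k-1}Y_k\le Y_{k-1}$. Hence, for $n\ge1$,

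$$0\le Y_n\le N_n:=Y_1+\sum_{k=2}^n(Y_k-\mathbb E_{k-1}Y_k).$$

For $k\ge2$ we have $\phi^{k-1}\in\mathcal A$, so

$$|\sqrt{W_k}-\sqrt{W_{k-1}}|\le\|\phi^k-\phi^{k-1}\|\le\gamma_k\|G_k\|.$$

Conditional expectation minimizes the mean squared error. With (4.1), this gives

$$\mathbb E(Y_k-\mathbb E_{k-1}Y_k)^2\le\rho_k\,\mathbb E\big(\sqrt{W_k}-\sqrt{W_{k-1}}\big)^2\le\rho_0X_0\,\varepsilon_k .$$

The martingale $N$ is therefore bounded in $L^2$. Doob's inequality, $\mathbb E\sup_nN_n^2\le4\sup_n\mathbb EN_n^2$, yields the first claim. The second follows by dominated convergence. □

## A Steps that are not square summable

We give an example that satisfies (2.2), (3.1), H1 and H3–H6, and in which $\phi^k$ fails to converge with probability at least $2/3$.

**The model.** Take $q=2$, $\Theta=\mathbb N$, $\pi(\{i\})=2^{-i-1}$ and $B_i=2^{(i+1)/2}\mathbf 1_{\{i\}}$. For $\theta\ge1$, let $H(z,v,\theta)=z$. For $\theta=0$ and $z=(x,y)$, let

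$$H(z,v,0)=g(z):=\big(x-\bar x+b(y),\ \operatorname{sgn}(y)\sqrt{|y|}\big),\qquad b(y):=\tfrac14\min(1,|y|^{3/2})\sin\sqrt{\big|\log|y|\big|},$$

where $b(0):=0$ and $\bar x$ is the point of $[-1,1]$ nearest to $x$.

The map $g$ is continuous, has linear growth, and vanishes exactly on $Z=[-1,1]\times\{0\}$. For $z^\star\in Z$ and $e:=x-\bar x$,

$$(z-z^\star)\cdot g(z)\ge e^2-(|e|+2)|b(y)|+|y|^{3/2}\ge\tfrac12e^2+\tfrac14|y|^{3/2}.$$

Since $\operatorname{dist}(z,Z)^2=e^2+y^2$ and $\mathcal T^\star=\{z\mathbf 1_{\{0\}}:z\in Z\}$, assumptions H1 and H3–H6 hold. Moreover $q_m=0$ and $Q_m=2^{m+1}$. So (3.1) holds with $\kappa=4$ for

$$\gamma_k=(k+2)^{-1/4},\qquad m_k=k,\qquad M_k=100\cdot4^k.$$

**The iterates.** Run the algorithm without projection from $\phi^0=(0,\gamma_1^2/4)\mathbf 1_{\{0\}}$. Then $\phi^k=z_k\mathbf 1_{\{0\}}$, where

$$z_k=(x_k,y_k)=z_{k-1}-s_kg(z_{k-1}),\qquad s_k:=\gamma_k\xi_k,$$

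and $\xi_k$ is twice the fraction of the $k$-th batch with $\theta=0$. This variable has mean $1$ and variance $1/M_k$. By Chebyshev's inequality, the event that $|\xi_k-1|\le1/10$ for all $k$ has probability at least $2/3$. We work on this event, where $s_k\le1$ and $s_k/s_{k+1}\in[3/4,4/3]$.

The ratios $r_k:=\sqrt{|y_{k-1}|}/s_k$ satisfy

$$r_1=\frac1{2\xi_1},\qquad r_{k+1}=\frac{s_k}{s_{k+1}}\sqrt{r_k|1-r_k|}.$$

By induction $r_k\in[1/3,2/3]$, so $|y_k|\le1$ and $|y_k|\asymp k^{-1/2}$. It follows that

$$x_k-x_{k-1}=-s_k(x_{k-1}-\bar x_{k-1})-c_k\sin\alpha_k,\qquad c_k\asymp\frac1k,\quad\alpha_k=\sqrt{\tfrac12\log k}+o(1).$$

The phase $\alpha_k$ tends to infinity and varies by $o(1)$ on the blocks $n\le k\le2n$. Hence there are arbitrarily late blocks on which $\sin\alpha_k\ge1/2$, and others on which $\sin\alpha_k\le-1/2$.

If $x_k$ had a limit greater than $-1$, then eventually $x_k-\bar x_k\ge0$. So $x_k$ would drop by at least a fixed amount on every late block of the first kind, which is impossible. Blocks of the second kind likewise exclude a limit less than $1$. Thus $\phi^k$ does not converge.

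**The three cases.** The identity $x_k=(1-s_k)x_{k-1}+s_k(\bar x_{k-1}-b(y_{k-1}))$ gives $|x_k|\le5/4$. On our event the trajectory is therefore the same whether $\mathcal A$ is the whole space (Case 1), the centered ball of radius $2$ (Case 2), or the plane $\{z\mathbf 1_{\{0\}}:z\in\mathbb R^2\}$ (Case 3).

## B Projections that create coefficients

If $\Pi_{\mathcal A}$ creates coefficients beyond the current level, the pseudo-code of [CFGS17, Algorithm 1] discards them. It then reads

$$u^k=\Pi_{\mathcal A}(P_ku^{k-1}-\gamma_kG_k),\qquad\phi^k=P_ku^k.$$

We show that the conclusion of Theorem 1 can fail in this situation.

Take $q=1$, the uniform law on a period, and the trigonometric basis. Let $\psi$ be the unit vector proportional to $\sum_i(i+1)^{-3/2}B_i$, which is a bounded function. Choose

$$H(z,v,\theta)=z-\psi(\theta),\quad\mathcal A=\mathbb R\psi,\quad\gamma_k=1/k,\quad m_k=\lceil k^{1/4}\rceil,\quad M_k=1,\quad u^0=0.$$

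Then $\mathcal T^\star=\{\psi\}$, $q_{m_k}\asymp k^{-1/2}$ and $Q_{m_k}=O(k^{1/4})$. We are in Case 3, and H1–H6 hold with $\kappa=1/4$. Writing $u^k=a_k\psi$, we have

$$a_k=(1-q_{m_k})a_{k-1}-\gamma_k\langle G_k,\psi\rangle .$$

Suppose that $\mathbb E\|\phi^k-\psi\|\to0$. Then

$$(1-q_{m_k})\,\mathbb Ea_k=\mathbb E\langle\phi^k,\psi\rangle\to1,\qquad\mathbb E\langle G_k,\psi\rangle=\mathbb E\langle P_k(\phi^{k-1}-\psi),\psi\rangle\to0 .$$

So $\mathbb Ea_k\to1$, while $\mathbb Ea_k-\mathbb Ea_{k-1}\sim-q_{m_k}$. This is impossible, since $\sum_kq_{m_k}=\infty$.

## References

[CFGS17] S. Crépey, G. Fort, E. Gobet, and U. Stazhynski. Uncertainty quantification for stochastic approximation limits using chaos expansion. Preprint hal-01629952v1, November 2017. Revised version in *SIAM/ASA Journal on Uncertainty Quantification*, 2020.

[CP15] P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25(2):1221–1248, 2015.

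[Gla65] E. G. Gladyshev. On stochastic approximation. *Theory of Probability and Its Applications*, 10(2):275–278, 1965.

[MP26] C. McMeel and P. Parpas. Uncertainty quantification for the gradient and accelerated gradient descent methods on strongly convex functions. *arXiv:2111.02836*, version of December 2026.

[PP26] N. Pischke and T. Powell. Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces. *arXiv:2605.06129*, 2026.

[RM51] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22(3):400–407, 1951.

[RS71] H. Robbins and D. Siegmund. A convergence theorem for nonnegative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[Wil91] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
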